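# MaskSplit: The Sharp Price of Sparse Masks in Distributed Optimization with Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In CompressedScaffnew, $n$ clients train locally, and at every round each coordinate is uploaded by only $s$ of them. We ask how many communication rounds such a mask really costs. For smooth strongly convex functions with condition number $\kappa$, we determine the optimal linear rate of linear-span algorithms with unlimited local training, for all $n$, $s$ and $\kappa$, up to a factor $\frac{s+1}{s-1}$. When $s$ and $\kappa/n$ are large, the optimal number of rounds is
$$\frac{\sqrt\kappa}{4}\sqrt{1+\frac{4n}{s^2}}\;\log\epsilon^{-1},$$
leading constant included. The upper bound is attained by a new algorithm, MaskSplit, which keeps the communication step of CompressedScaffnew. It replaces the terms $\sqrt{d\kappa}$ and $\sqrt c\,d\sqrt\kappa$ in the total communication complexity by $\sqrt\kappa$ and $c\,d\sqrt\kappa$, where $d$ is the dimension and $c$ the relative downlink cost. The lower bound comes from a quadratic problem in which the delay of communicating and the delay of being sampled add in quadrature.

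## 1 Introduction

Local training (LT) reduces the number of communication rounds, and communication compression (CC) reduces the size of each round. Condat, Agarský and Richtárik [2] showed with CompressedScaffnew that both savings can be obtained together. Their compressor is a random mask that assigns every coordinate to $s$ of the $n$ clients.

They observe that, up to a threshold, the mask does not increase the number of *iterations*. In their guarantee it does increase the number of *rounds*, by a factor of order $\sqrt{n/s}$. How much of this increase is unavoidable? We show that, for ill-conditioned problems, the true factor is essentially $\sqrt{1+4n/s^2}$. Thus the mask is asymptotically free exactly when $s\gg\sqrt n$.

### 1.1 Formalism

A server and $n\ge2$ clients solve
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu>1$. No similarity between the $f_i$ is assumed. We write $x^\star$ for the solution and $h_i^\star:=\nabla f_i(x^\star)$. By [14, Theorem 2.1.12], the increments $\Delta x=x-y$ and $\Delta g=\nabla f_i(x)-\nabla f_i(y)$ satisfy
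$$\langle \Delta g-\mu\Delta x,\ L\Delta x-\Delta g\rangle\ge0.\tag{2}$$

### 1.2 Masks and Communication Model

**Masks.** Fix $s\in\{2,\dots,n\}$. The template of [2] is a binary $d\times n$ matrix whose row $k$ has ones in $s$ cyclically consecutive columns, starting at column $s(k-1)+1$ modulo $n$. At every round $t\geq 0$, the columns are permuted uniformly at random, independently of the past. The compressor $\mathcal C_i^t$ multiplies a vector elementwise by column $i$. We set
$$\chi:=\frac{s-1}{n-1},\qquad \nu:=\frac{n-s}{s(n-1)}\le\frac12.$$

**Cost.** A masked vector contains at most $\lceil sd/n\rceil$ reals. Following [2], the total communication (TotalCom) is the number of reals uploaded per client plus $c\in[0,1]$ times the number of reals broadcast.

**Algorithms.** The lower bound concerns the following class.

**Definition 1.** Set $V^0=V_i^{-1}=\{0\}$ and define, for $t\ge0$:

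- $V_i^t$, the smallest subspace that contains $V_i^{t-1}+V^t$ and is stable under $\nabla f_i$, the proximity operators of $f_i$, and all the compressors;
- $V^{t+1}$, the smallest subspace that contains $V^t+\sum_i\mathcal C_i^t(V_i^t)$ and is stable under all the compressors.

A *linear-span algorithm* outputs a point of $V^t$ after $t$ rounds.

Local computation, memory, downlink and the number of masked vectors per round are unlimited. The coefficients may depend on the problem and on all past and future masks. The class contains CompressedScaffnew and momentum methods using these masks, when started at zero.

Let $R^2:=\|x^\star\|^2+\frac1{nL\mu}\sum_i\|h_i^\star\|^2$. The *optimal rate* $\lambda^\star(n,s,\kappa)$ is the supremum of the $\lambda\in(0,1)$ for which some linear-span algorithm guarantees
$$\mathbb E\|x^t-x^\star\|^2\le C(1-\lambda)^tR^2$$
on all problems (1), with $C$ independent of $t$ and $d$. For small $\lambda$, this means about $\lambda^{-1}\log\epsilon^{-1}$ rounds to reach accuracy $\epsilon$.

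### 1.3 State of the Art

#### 1.3.1 Local Training

Scaffnew [13] needs $\mathcal O(\sqrt\kappa\log\epsilon^{-1})$ rounds. Local steps can also be used to evaluate a proximity operator [9, 15, 16]. In particular, FedSplit [15] applies Peaceman–Rachford splitting to (1) and contracts distances by $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ per round; see also [8].

#### 1.3.2 Communication Compression

CompressedScaffnew and its successors TAMUNA [3], 5GCS-CC [9] and LoCoDL [4] all carry the factor $\sqrt{n/s}$, as does minibatch Point-SAGA [6]. The uplink bound of BiCoLoR [5] retains the resulting term $\sqrt{d\kappa}$. The momentum method ADIANA [12], as analyzed by He, Huang and Yuan [10], has a better order. This gap between LT and momentum is pointed out in [4, 5].

**Table 1.** Number of rounds divided by $\log\epsilon^{-1}$. Methods designed for independent compressors are evaluated with rand-$k$ of density $k/d=s/n$.

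| Algorithm | LT | Rounds |
|---|---|---|
| CompressedScaffnew, TAMUNA, 5GCS-CC, LoCoDL | yes | $\mathcal O\big(\sqrt{n/s}\,\sqrt\kappa+\frac ns\big)$ |
| ADIANA | no | $\mathcal O\big((1+\frac{\sqrt n}{s})\sqrt\kappa+\frac ns\big)$ |
| **MaskSplit** | yes | at most $\frac{\sqrt\kappa}{4}\sqrt{1+\frac{4(n-s)}{s(s-1)}}+\frac{3n}{s}$ |

#### 1.3.3 Lower Bounds

Arjevani and Shamir [1] split Nesterov's chain between two machines to show that order $\sqrt\kappa$ rounds are needed even with LT. Waiting for the right component to be sampled gives the finite-sum bounds of order $n+\sqrt{n\kappa}$ [11, 17]. The order of ADIANA is optimal for independent compressors [10]. To our knowledge, the leading constant under compression was not known, nor how these two obstructions combine.

## 2 Goals, Challenges, Contributions

Our goal is to compute $\lambda^\star$. Bounds up to unspecified constants cannot tell whether a given mask costs 5% more rounds or five times more.

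On the algorithmic side, CompressedScaffnew overwrites the local models at every round, so the work done on unsent coordinates is lost. Peaceman–Rachford splitting retains local information, but its contraction has no slack to absorb sampling noise. We create slack by using unequal implicit and explicit stepsizes. With the right parameters, it cancels the noise exactly.

For the lower bound, treating the two obstructions separately can only give their maximum, which falls short of the truth when $s$ is of order $\sqrt n$. We construct a problem in which the same gradients sustain both delays.

We obtain the following results.

1. MaskSplit converges with an explicit rate $\lambda$ (Theorem 1), also with finitely many local gradient steps (Theorem 2).
2. It closes the gap in order between LT methods and ADIANA (Theorem 3), and it also applies to operators that are not gradients.
3. For all $n$, $s$ and $\kappa$, we have $\lambda\le\lambda^\star\le\frac{s+1}{s-1}\lambda$ (Theorem 4).

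The masks, the aggregation and the zero-sum control variates are those of [2]. The use of (2) at full strength to sharpen constants follows Zhou, So and Cheng [19].

## 3 Proposed Algorithm MaskSplit

For $0<\lambda<\chi$, write $r:=\sqrt{1-\lambda}$ and
$$\Phi_{\chi,\nu}(\lambda):=\frac1r\left((1-r)^2+\frac{\nu\lambda^2}{\chi-\lambda}\right)=\frac{\lambda^2}{r}\left(\frac1{(1+r)^2}+\frac{\nu/\chi}{1-\lambda/\chi}\right).\tag{3}$$
This function increases continuously from $0$ to $+\infty$. From now on, $\lambda$ is the largest number in $(0,\chi)$ such that
$$\Phi_{\chi,\nu}(\lambda)\le\frac4{\kappa-1}\qquad\text{and}\qquad\lambda\le\frac{\chi}{1+\nu}.\tag{4}$$
If the first inequality is strict, we run the algorithm with $L$ increased until it becomes an equality. The parameters are
$$\tau:=\frac12\left(\frac{1-r}{\mu}+\frac{1+r}{L}\right),\qquad\gamma:=\frac1{2r}\left(\frac{1-r}{\mu}-\frac{1+r}{L}\right),\tag{5}$$
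$$\delta:=\frac{\nu\lambda}{\chi-\lambda}\in[0,1],\qquad\eta:=\frac{1+\delta}{1+\delta+2\nu},\qquad\omega:=\frac{1-\delta-2\nu}{1+\delta+2\nu}.\tag{6}$$
Lemma 1 in Appendix A shows that $\gamma=\frac{1-\delta}{1+\delta}\tau\in[0,\tau]$.

> **Algorithm 1: MaskSplit**
>
> **Input:** $\bar x^{-1}\in\mathbb R^d$. Set $z_i^0:=\bar x^{-1}$ and $h_i^0:=0$.
>
> **For** $t=0,1,\dots$, at all clients in parallel:
>
> 1. $x_i^t:=\arg\min_x\ \gamma f_i(x)+\frac12\|x-z_i^t\|^2$ (local training)
> 2. $\hat x_i^t:=x_i^t-\tau\nabla f_i(x_i^t)+\tau h_i^t$
> 3. Upload $\mathcal C_i^t(\hat x_i^t)$ and receive $\bar x^t:=\frac1s\sum_j\mathcal C_j^t(\hat x_j^t)$
> 4. $z_i^{t+1}:=\bar x^t+\gamma h_i^t+\omega(\bar x^t-\hat x_i^t)$
> 5. $h_i^{t+1}:=h_i^t+\frac\eta\tau\,\mathcal C_i^t(\bar x^t-\hat x_i^t)$

The last term of Step 4 is not masked. Through it, the unsent coordinates influence the next round.

**Theorem 1.** *Let $z_i^\star:=x^\star+\gamma h_i^\star$ and*
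$$\Psi^t:=\sum_{i=1}^n\|z_i^t-z_i^\star\|^2+\frac{\tau^2-\gamma^2}{\lambda}\sum_{i=1}^n\|h_i^t-h_i^\star\|^2.$$
*Then, for every $t\ge0$,*
$$\mathbb E\Psi^t\le(1-\lambda)^t\Psi^0\qquad\text{and}\qquad\mathbb E\|\bar x^{t-1}-x^\star\|^2\le\frac9{4n}\,\mathbb E\Psi^t.\tag{7}$$
*Moreover,*
$$S\le\frac1\lambda\le S+\frac{3n}s,\qquad\text{where}\quad S:=\frac{\sqrt{\kappa-1}}4\sqrt{1+\frac{4(n-s)}{s(s-1)}}.\tag{8}$$

**Remark 1.** If $s=n$, then $\gamma=\tau=1/\sqrt{L\mu}$ and $\omega=1$, and we recover FedSplit. If $L$ had to be increased, then $\delta=1$ and $\gamma=0$, so no local training is needed.

**Remark 2.** The proof uses only (2). Theorem 1 therefore holds for finding the zero of $\frac1n\sum_iF_i$, for any operators $F_i$ satisfying (2), with a resolvent in Step 1. This covers $\mu_0$-strongly monotone and $1/L_0$-cocoercive operators, with $(\mu,L)=(\mu_0/2,2L_0)$. LT without compression was studied for such problems in [18]. The analysis of ADIANA, which uses function values, does not apply to them.

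### 3.1 Finitely Many Local Steps

**Theorem 2.** *Let $\xi\in(0,1)$. Replace Step 1 by $K\ge\kappa\lambda\log(2\kappa/\xi)$ gradient steps on its objective, with stepsize $1/(1+\gamma L)$, started at $\bar x^{t-1}$. Then (7) holds with $1-\lambda$ replaced by $1-(1-\xi)\lambda$.*

For fixed $\xi$, each client thus computes $\mathcal O\big((\kappa\log(2\kappa)+n/s)\log\epsilon^{-1}\big)$ gradients. Up to the logarithm in $\kappa$, this is the computation cost of CompressedScaffnew.

## 4 Communication Complexity

With the sparsity index recommended in [2], we obtain the following bound.

**Theorem 3.** *If $s=\max(2,\lfloor n/d\rfloor,\lfloor cn\rfloor)$, the TotalCom complexity of MaskSplit is*
$$\mathcal O\left(\Big(\frac{d\sqrt\kappa}{\sqrt n}+\sqrt\kappa+d+c\,d\sqrt\kappa\Big)\log\epsilon^{-1}\right).$$

The corresponding bound in [2] has $\sqrt{d\kappa}$ and $\sqrt c\,d\sqrt\kappa$ as its second and fourth terms. We now show that the rate of MaskSplit can hardly be improved, whatever $s$.

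**Theorem 4.** *Let $\bar\lambda:=\min\big(\frac{s+1}{s-1}\lambda,\frac sn\big)$. There is $C=C(n,s,\kappa)>0$ with the following property. For every $t\ge0$ and every sufficiently large $d$, there is a problem (1), with quadratic functions and $R>0$, on which the output of every linear-span algorithm after $t$ rounds satisfies*
$$\mathbb E\|x^t-x^\star\|^2\ge C(1-\bar\lambda)^tR^2.$$

MaskSplit started at zero is a linear-span algorithm, and $\Psi^0\le C'(n,s,\kappa)R^2$. Theorems 1 and 4 therefore answer our question.

**Corollary 1.** *For all $n\ge s\ge2$ and $\kappa>1$,*
$$\lambda\le\lambda^\star\le\frac{s+1}{s-1}\,\lambda.$$
*In particular, if $s\to\infty$ and $\kappa/\min(n,n^2/s^2)\to\infty$, then*
$$\boxed{\ \frac1{\lambda^\star}\sim\sqrt{\Big(\frac{\sqrt\kappa}{4}\Big)^2+\Big(\frac{\sqrt{n\kappa}}{2s}\Big)^2}=\frac{\sqrt\kappa}4\sqrt{1+\frac{4n}{s^2}}\ }$$

The second statement follows from (8), since its hypotheses give $n/s=o(S)$.

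For comparison, the best worst-case contraction of the squared distance for black-box first-order methods is $(1-1/\sqrt\kappa)^2$ per gradient of $f$ [7]. With one gradient per round and no compression, this means about $\frac{\sqrt\kappa}2\log\epsilon^{-1}$ rounds. By (8), if $s\ge\sqrt{4n/3}$ and $\kappa$ is large enough, MaskSplit needs fewer rounds than any such method, while uploading only a fraction $s/n$ of the coordinates.

## 5 Numerical Illustration

Table 2 evaluates the bounds for $n=3000$, one of the values used in the experiments of [2]. These are values of formulas, not simulations. For CompressedScaffnew, optimizing the parameters in [2, Theorem 1] gives the constant $1/\big(2\sqrt{(1-\nu)\chi}\big)$.

**Table 2.** Rounds divided by $\sqrt\kappa\log\epsilon^{-1}$, in the limit $\kappa\to\infty$.

| $s$ | 10 | 100 | 300 | 3000 |
|---|---|---|---|---|
| CompressedScaffnew guarantee | 9.62 | 2.77 | 1.59 | 0.500 |
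| MaskSplit | 2.89 | 0.368 | 0.265 | 0.250 |
| Lower bound | 2.37 | 0.361 | 0.263 | 0.250 |

For instance, tenfold compression costs 6% more rounds.

## 6 Conclusion

We have determined the number of rounds required by the masks of CompressedScaffnew, with a leading constant that is sharp as $s$ grows. The remaining factor $\frac{s+1}{s-1}$ matters for small $s$, where the exact rate is still open. The lower bound assumes linear spans, uses a dimension exponential in $t$, and relies on repeated rows in the template. Whether independently drawn rows allow a better constant is also open.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\lambda\in(0,1)$, $r=\sqrt{1-\lambda}$ and $\delta\ge0$ satisfy $(1-r)^2+\delta\lambda=\frac{4r}{\kappa-1}$, and define $\tau,\gamma$ by (5). Then $\tau\mu<1$ and $\gamma=\theta\tau$, where $\theta:=\frac{1-\delta}{1+\delta}$. Moreover, for all vectors $x,g$,*
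$$r^2\|x+\gamma g\|^2-\|x-\tau g\|^2=\frac{\lambda}{\mu L}\langle g-\mu x,\ Lx-g\rangle.\tag{9}$$

*Proof.* We have $2\tau\mu=1-r+(1+r)/\kappa<2$. Next,
$$2rL(\tau+\gamma)=(\kappa-1)\lambda,\qquad 2rL(\tau-\gamma)=4r-(\kappa-1)(1-r)^2=(\kappa-1)\delta\lambda.$$
Hence $\tau-\gamma=\delta(\tau+\gamma)$, that is, $\gamma=\theta\tau$. For (9), factor the difference of squares and use $\tau+r\gamma=\frac{1-r}\mu$ and $\tau-r\gamma=\frac{1+r}L$. ∎

Bold letters denote collections of $n$ vectors. Let $\Pi$ replace every vector of a collection by their average, and let $W:=\mathrm{Id}-\Pi$. The next identities are from [2]; we include a short proof.

**Lemma 2.** *Fix $\hat{\mathbf x}$. Let $\bar{\mathbf x}$ consist of $n$ copies of $\bar x=\frac1s\sum_j\mathcal C_j(\hat x_j)$, and let $\mathbf d:=(\mathcal C_i(\hat x_i-\bar x))_i$. Then $\Pi\mathbf d=0$ and*
$$\mathbb E\mathbf d=\chi W\hat{\mathbf x},\quad\mathbb E\|\mathbf d\|^2=\chi\|W\hat{\mathbf x}\|^2,\quad\mathbb E\bar{\mathbf x}=\Pi\hat{\mathbf x},\quad\mathbb E\|\bar{\mathbf x}-\Pi\hat{\mathbf x}\|^2=\nu\|W\hat{\mathbf x}\|^2.$$

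*Proof.* It suffices to treat one coordinate, whose senders form a uniform $s$-subset $\Omega$. Then $\mathbf d=Q\hat{\mathbf x}$, where $Q$ is the orthogonal projector onto the zero-sum vectors supported in $\Omega$. The matrix $\mathbb EQ$ commutes with permutations, annihilates constant vectors and has trace $s-1$. So $\mathbb EQ=\chi W$, which gives the first two identities.

The third holds by symmetry. For the fourth, we may assume $\Pi\hat{\mathbf x}=0$. Taking expectations in $\sum_{i\in\Omega}\hat x_i^2=\|\mathbf d\|^2+s\bar x^2$ gives $n\,\mathbb E\bar x^2=(1-\frac ns\chi)\|\hat{\mathbf x}\|^2=\nu\|\hat{\mathbf x}\|^2$. ∎

**The Lyapunov identity.** Let $\beta:=(1-\theta^2)/\lambda$. Since $\chi\delta=\lambda(\nu+\delta)$, we have $\beta\chi=4(\nu+\delta)/(1+\delta)^2$. Substituting (6) gives
$$\theta\omega+\beta\chi\eta=1,\qquad\nu(1+\omega)^2+\omega^2+\beta\chi\eta^2=1.\tag{10}$$

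We condition on the masks before round $t$ and set
$$w_i:=x_i^t-x^\star-\tau(\nabla f_i(x_i^t)-h_i^\star),\qquad u_i^t:=-\tau(h_i^t-h_i^\star),\qquad\mathbf v:=W\hat{\mathbf x}^t.$$
Thus $\Psi^t=\|\mathbf z^t-\mathbf z^\star\|^2+\beta\|\mathbf u^t\|^2$. By Lemma 2 the control variates always sum to zero, so $\Pi\mathbf u^t=0$ and $\mathbf v=W\mathbf w-\mathbf u^t$. Steps 4 and 5 read
$$\mathbf z^{t+1}-\mathbf z^\star=\Pi\mathbf w+(1+\omega)(\bar{\mathbf x}^t-\Pi\hat{\mathbf x}^t)-(\theta\mathbf u^t+\omega\mathbf v),\qquad\mathbf u^{t+1}=\mathbf u^t+\eta\,\mathbf d.$$
In the first equation, the first two terms lie in the range of $\Pi$ and the third lies in the range of $W$. Lemma 2 yields
$$\mathbb E\|\mathbf z^{t+1}-\mathbf z^\star\|^2=\|\Pi\mathbf w\|^2+\nu(1+\omega)^2\|\mathbf v\|^2+\|\theta\mathbf u^t+\omega\mathbf v\|^2,\tag{11}$$
$$\mathbb E\|\mathbf u^{t+1}\|^2=\|\mathbf u^t\|^2+2\eta\chi\langle\mathbf u^t,\mathbf v\rangle+\eta^2\chi\|\mathbf v\|^2.$$
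Using (10), and then $\mathbf u^t+\mathbf v=W\mathbf w$, we obtain
$$\begin{aligned}\mathbb E\Psi^{t+1}&=\|\Pi\mathbf w\|^2+(\theta^2+\beta)\|\mathbf u^t\|^2+2\langle\mathbf u^t,\mathbf v\rangle+\|\mathbf v\|^2\\&=\|\mathbf w\|^2+r^2\beta\|\mathbf u^t\|^2.\end{aligned}\tag{12}$$
Step 1 has not been used so far.

**Proof of (7).** Step 1 gives $x_i^t+\gamma\nabla f_i(x_i^t)=z_i^t$. Hence $\|\mathbf w\|\le r\|\mathbf z^t-\mathbf z^\star\|$, by (2) and (9). Inserting this in (12) and iterating proves the first inequality.

Since $\delta\le1$ and $\nu\le\frac12$, we have $1+\omega\ge\frac23$. So (11) gives
$$n\,\mathbb E\|\bar x^t-x^\star\|^2=\|\Pi\mathbf w\|^2+\nu\|\mathbf v\|^2\le\tfrac94\,\mathbb E\Psi^{t+1}.$$
Together with $\Psi^0\ge n\|\bar x^{-1}-x^\star\|^2$, this proves the second inequality, without using Step 1.

**Proof of (8).** Here $\kappa$ is the original condition number. Note that $S^2=\frac{\kappa-1}4(\frac14+\frac\nu\chi)$ and
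$$\frac{1+\nu}\chi=\frac{n(s+1)-2s}{s(s-1)}\le\frac{s+1}{s-1}\cdot\frac ns\le\frac{3n}s.\tag{13}$$
From (3), $(1+r)^2\ge4r$ and $1\geq r\ge1-\lambda/\chi$, we get
$$\lambda^2\Big(\frac14+\frac\nu\chi\Big)\le\Phi_{\chi,\nu}(\lambda)\le\frac{\lambda^2}{(1-\lambda/\chi)^2}\Big(\frac14+\frac\nu\chi\Big).$$
The left inequality gives $1/\lambda\ge S$. One of the two conditions in (4) is an equality. If it is the first, the right inequality gives $1/\lambda\le S+1/\chi$. If it is the second, $1/\lambda=(1+\nu)/\chi$. In both cases (13) concludes the proof. ∎

## Appendix B. Proof of Theorem 2

From (5),
$$\tau L-1=r(1+\gamma L)=\frac{(\kappa-1)(1-r)}2,\qquad1-\tau\mu=r(1+\gamma\mu)=\frac{(\kappa-1)(1+r)}{2\kappa}.$$
The local objective therefore has condition number at most $\kappa\frac{1-r}{1+r}\le\kappa\lambda$. Since $\gamma\ge0$, the map $\mathrm{Id}-\tau\nabla f_i$ is $\frac{(\kappa-1)(1-r)}2$-Lipschitz.

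Let $\tilde x_i^t$ be the exact solution of Step 1, and let $\tilde{\mathbf w}$ be the corresponding value of $\mathbf w$. The $K$ local steps give
$$\|x_i^t-\tilde x_i^t\|\le\frac\xi{2\kappa}\|\bar x^{t-1}-\tilde x_i^t\|.$$
We have $\|\tilde x_i^t-x^\star\|\le\|z_i^t-z_i^\star\|$ by nonexpansiveness, and the second inequality in (7) remains valid. Hence $(\mathbb E\|\bar{\mathbf x}^{t-1}-\tilde{\mathbf x}^t\|^2)^{1/2}\le\frac52(\mathbb E\Psi^t)^{1/2}$, and
$$(\mathbb E\|\mathbf w-\tilde{\mathbf w}\|^2)^{1/2}\le\xi(1-r)(\mathbb E\Psi^t)^{1/2}.$$
Identity (12) also remains valid, and $\|\tilde{\mathbf w}\|\le r\|\mathbf z^t-\mathbf z^\star\|$. By Minkowski's inequality and convexity of the square,
$$\mathbb E\Psi^{t+1}\le\big((1-\xi)r+\xi\big)^2\,\mathbb E\Psi^t\le\big(1-(1-\xi)\lambda\big)\,\mathbb E\Psi^t.\qquad∎$$

## Appendix C. Proof of Theorem 3

We have $2s\ge\max(n/d,cn)$, so a round costs $\lceil sd/n\rceil+cd=\mathcal O(sd/n)$. Multiplying by the upper bound in (8) gives
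$$\mathcal O\Big(\frac{sd}n\sqrt\kappa+\frac{d\sqrt\kappa}{\sqrt n}+d\Big).$$
The claim follows from $sd/n\le2d/n+1+cd$. ∎

## Appendix D. Proof of Theorem 4

Set $\alpha:=s/n$ and $m:=n-1$. The template rows with index $k\equiv1\pmod n$ are identical. On these coordinates, $\mathcal C_i^t$ is the identity if $i\in\Omega^t$ and zero otherwise, where the $\Omega^t$ are independent uniform $s$-subsets of clients.

We place the hard problem on these coordinates and let every $f_i$ equal $\frac\mu2\|\cdot\|^2$ on the others. The other coordinates then vanish in all the subspaces of Definition 1.

Suppose first that $\bar\lambda=\alpha$. Take $f_1=\frac\mu2\|\cdot-e_1\|^2$ and $f_i=\frac\mu2\|\cdot\|^2$ for $i>1$. With probability $(1-\alpha)^t$, client 1 has not been sampled and $V^t=\{0\}$. This proves the claim in that case.

From now on, $\bar\lambda=\frac{s+1}{s-1}\lambda<\alpha$. By (13), the second condition in (4) is strict, so $\Phi_{\chi,\nu}(\lambda)=\frac4{\kappa-1}$. We construct the problem in a Hilbert space and truncate it at the end.

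### D.1 Parameters

Let
$$\nu':=\frac{1-\alpha}{s+1},\qquad\ell:=\frac{\bar\lambda}{1+\nu'}\le\bar\lambda<\alpha.$$
Then $\lambda/\ell=\frac{s-1}{s+1}(1+\nu')\le\frac{s-1}s\le\min(1,\chi/\alpha)$. Also $\nu/\chi=\frac{s+1}{s-1}\cdot\nu'/\alpha$. The second expression in (3) therefore gives
$$\frac{\Phi_{\chi,\nu}(\lambda)}{\Phi_{\alpha,\nu'}(\ell)}\le\frac{s+1}{s-1}\cdot\frac{\lambda^2}{\ell^2}=\frac{(s-1)(s+2-\alpha)^2}{(s+1)^3}\le1-\frac\alpha s=\frac mn.\tag{14}$$
The last inequality compares a convex function of $\alpha$ with an affine one. It holds at $\alpha=0$ by the arithmetic–geometric mean inequality, and at $\alpha=1$ by inspection.

Define $\mu':=\frac nm\mu$ and $L':=\mu'\big(1+4/\Phi_{\alpha,\nu'}(\ell)\big)$. By (14),
$$0<L'-\mu'\le L-\mu.\tag{15}$$

*In the rest of this appendix, $r,\delta,\theta,\tau,\gamma$ are computed from $(\ell,\alpha,\nu',\mu',L')$ instead of $(\lambda,\chi,\nu,\mu,L)$.* Lemma 1 applies to them. With $J:=\ell/(\alpha-\ell)$, we have $r^2=1-\ell$, $\delta=\nu'J\in[0,1]$ and $\theta\in[0,1]$.

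Writing $z_+:=\max(z,0)$, define the scalars
$$b:=\frac{1+\theta}\alpha-\theta\ge1,\quad G:=m-\tau\mu'b,\quad z:=b-\theta G,\quad w:=b+G,\quad a:=\sqrt{(-zw)_+}.$$
We have $w>0$, because $\tau\mu'<1$. Finally, set
$$\pi_{\rm in}:=a^2+w^2-r^2z_+^2,\qquad\pi_0:=r^2(a^2+z^2-z_+^2)\ge0,$$
$$\pi_1:=r^2(b+\theta)^2-(b-1)^2=\frac{(1+\theta)^2}{\alpha^2}\big(r^2-(1-\alpha)^2\big)>0.$$

**Lemma 3.** $\ \pi_0/r^2+(1+J)\,m\pi_1\ge\pi_{\rm in}$.

*Proof.* The claim is $(1+J)m\pi_1\ge\varphi(G)$, where
$$\varphi(y):=(b+y)^2-(b-\theta y)^2+\ell\,(b-\theta y)_+^2.$$
This function is increasing for $y>-b$. Indeed, if $b\ge\theta y$, then $\varphi'(y)/2\ge b+y>0$. Otherwise $y>0$ and $\varphi'(y)/2=(1+\theta)b+(1-\theta^2)y>0$. As $-b<G\le m$, we get $\varphi(G)\le\varphi(m)$.

We have $b-\theta m=(1-(s-1)\theta)/\alpha$. Since $s\ge2$ and $\ell\le\alpha$, this gives $\ell(b-\theta m)_+^2\le(1-\theta^2)/\alpha$. Thus
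$$\frac{\varphi(m)}m\le2(1+\theta)b+(1-\theta^2)\Big(m+\frac1\alpha\Big).$$
On the other hand, $(1+J)r^2=1+(1-\alpha)J$, so
$$\begin{aligned}(1+J)\pi_1&=(b+\theta)^2-(b-1)^2+J\big[(1-\alpha)(b+\theta)^2-(b-1)^2\big]\\&=2(1+\theta)b-(1-\theta^2)+\frac{J(1-\alpha)(1+\theta)^2}\alpha.\end{aligned}$$
Now $J(1-\alpha)=(s+1)\delta$ and $\delta(1+\theta)^2=1-\theta^2$. The last term is therefore $(1-\theta^2)(n+1/\alpha)$, and $(1+J)\pi_1$ equals our upper bound on $\varphi(m)/m$. ∎

### D.2 The Hard Problem

We prescribe the solution and the local gradients, and then find functions that fit them.

**Blocks.** We use an infinite rooted tree of *blocks*. Each block $B$ has one *idle* client $o(B)$; the other $m$ clients are *active* in $B$. The root $\varnothing$ has $o(\varnothing)=1$. The children of $B$ are:

- a fast child $B0$, with $o(B0)=o(B)$;
- a slow child $Bj$ for each active client $j$, with $o(Bj)=j$.

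Block $B$ carries $n$ orthonormal coordinate vectors: $e_{B,0}$, and $e_{B,j}$ for each active $j$.

**Profiles.** On block $B$, let $x^\star$ and $g_1,\dots,g_n$ be an amplitude $A_B\ge0$ times the following coefficients.

| | $x^\star$ | $g_i$ |
|---|---|---|
| on $e_{B,0}$ | $a$ | $0$ if $i$ is active; $\mu'a$ if $i$ is idle |
| on $e_{B,j}$ | $b$ | $-G/\tau$ if $i=j$; $1/\tau$ if $i\ne j$ |

By the choice of $G$,
$$\sum_ig_i=\mu'x^\star.\tag{16}$$

**Local bases.** For $i$ active in $B$, define
$$u_{B,i}:=\frac{a\,e_{B,0}+w\,e_{B,i}}{\sqrt{a^2+w^2}},\qquad v_{B0,i}:=\frac{w\,e_{B,0}-a\,e_{B,i}}{\sqrt{a^2+w^2}}.$$
For $j$ active in $B$ and $i\ne j$, define $v_{Bj,i}:=e_{B,j}$.

For every nonroot block $B$ and every client $i$ active in $B$, the plane $E_{B,i}:=\operatorname{span}(v_{B,i},u_{B,i})$ links $B$ to its parent. For fixed $i$, the whole space is the orthogonal sum of:

- the planes $E_{B,i}$;
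- the lines $\mathbb Re_{B,0}$ with $o(B)=i$;
- the line $\mathbb Ru_{\varnothing,i}$, if $i\ne1$.

**Powers.** The *power* of client $i$ on a unit vector $e$ is
$$r^2\langle x^\star+\gamma g_i,e\rangle^2-\langle x^\star-\tau g_i,e\rangle^2.$$
For $i$ active in $B$, the components of $x^\star+\gamma g_i$ and $x^\star-\tau g_i$ on $(e_{B,0},e_{B,i})$ are $A_B(a,z)$ and $A_B(a,w)$. By the choice of $a$, the first has component $A_Bz_+$ along $u_{B,i}$. Hence the powers are
$$-A_B^2\pi_{\rm in}\ \text{ on }u_{B,i},\qquad A_B^2\pi_0\ \text{ on }v_{B0,i},\qquad A_B^2\pi_1\ \text{ on }v_{Bj,i}.$$
By (9), the idle client has power zero on $e_{B,0}$.

Sum these powers over all clients, on one block of amplitude 1. With $y_i:=g_i-\mu'x^\star$ and norms restricted to the block, (9) and (16) give
$$m(\pi_0+m\pi_1-\pi_{\rm in})=-\frac\ell{\mu'L'}\Big(m\mu'(L'-\mu')\|x^\star\|^2+\sum_i\|y_i\|^2\Big)<0.$$
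So $\pi_{\rm in}>0$. The numbers $p_0:=\pi_0/\pi_{\rm in}$ and $p_1:=m\pi_1/\pi_{\rm in}$ then satisfy, using Lemma 3,
$$p_0+p_1<1,\qquad\frac{p_0}{1-\ell}+(1+J)\,p_1\ge1.\tag{17}$$

Choose $A_\varnothing=1$, $A_{B0}^2=p_0A_B^2$ and $A_{Bj}^2=\frac{p_1}mA_B^2$. Then $\sum_BA_B^2=1/(1-p_0-p_1)$, so $x^\star$ and the $g_i$ have finite norm. Moreover, the two powers on each plane $E_{B,i}$ cancel.

**Functions.** Let $\tilde y_i:=y_i/(L'-\mu')$. By (9), the cancellation means that the components of $\tilde y_i$ and $x^\star-\tilde y_i$ in $E_{B,i}$ are orthogonal.

On each plane $E_{B,i}$, let $P_i$ be the orthogonal projector onto the span of the component of $\tilde y_i$. On the remaining lines, let $P_i=0$. Then $P_ix^\star$ agrees with $\tilde y_i$, except possibly along $u_{\varnothing,i}$. Define
$$f_i(x):=\frac\mu2\|x\|^2+\frac{L'-\mu'}2\|P_ix\|^2+\langle y_i,u_{\varnothing,i}\rangle\langle u_{\varnothing,i},x\rangle,$$
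omitting the last term for $i=1$.

By (15), $f_i$ is $L$-smooth and $\mu$-strongly convex. We have $\nabla f_i(x^\star)=\mu x^\star+y_i$. By (16), these gradients sum to $(n\mu-m\mu')x^\star=0$. Thus $x^\star$ is the solution.

### D.3 Propagation of Information

Define opening times by
$$T_\varnothing:=0,\qquad T_{B0}:=T_B+1,\qquad T_{Bj}:=1+\min\{t\ge T_B:\ j\in\Omega^t\}\quad(j\neq 0).$$
Let $U^t:=\operatorname{span}\{e_{B,j}:T_{Bj}\le t\}$, where $j=0$ is allowed. Let $U_i^t$ be spanned by:

- the planes $E_{B,i}$ with $T_B\le t$;
- the vectors $e_{B,0}$ with $o(B)=i$ and $T_B<t$;
- the vector $u_{\varnothing,i}$, if $i\ne1$.

These subspaces increase with $t$ and have three properties.

1. *$U_i^t$ is stable under $\nabla f_i$ and the proximity operators of $f_i$.* Indeed, it is invariant under $P_i$ and contains $\nabla f_i(0)$.

2. *$U^t\subset U_i^t$.* Suppose $T_{Bj}\le t$, so that also $T_{B0}\le t$. If $j\notin\{0,i\}$, then $e_{B,j}=v_{Bj,i}$. If $j\in\{0,i\}$ and $i$ is active in $B$, then $e_{B,j}\in\operatorname{span}(u_{B,i},v_{B0,i})$. If $j=0$ and $i$ is idle, then $e_{B,0}$ is included by definition.

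3. *If $i\in\Omega^t$, then $U_i^t\subset U^{t+1}$.* Whenever $T_B\le t$ and $i$ is active in $B$, both $T_{B0}$ and $T_{Bi}$ are at most $t+1$. So $u_{B,i}$ and $v_{B0,i}$ lie in $U^{t+1}$. The other generators of $U_i^t$ already lie in $U^t$.

The compressors act as scalars, so induction gives $V^t\subset U^t$ and $V_i^t\subset U_i^t$. In particular, the output $x^t$ vanishes on every block with $T_B>t$. Therefore
$$\mathbb E\|x^t-x^\star\|^2\ge\mathcal E_t\|x^\star\|^2,\qquad\mathcal E_t:=(1-p_0-p_1)\sum_BA_B^2\,\mathrm{Prob}(T_B>t).$$

### D.4 The Rate

Along a path of the tree, the increments of the opening times are independent. They equal 1 for a fast child and are geometric with parameter $\alpha$ for a slow child. We have $\mathcal E_t=1$ for $t<0$. For $t\ge0$, conditioning on the first step gives
$$\mathcal E_t=p_0\,\mathcal E_{t-1}+p_1\sum_{k\ge1}\alpha(1-\alpha)^{k-1}\mathcal E_{t-k}.$$

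We claim that $\mathcal E_t\ge(1-\ell)^t/(1+J)$ for all $t\ge-1$. This holds for $t=-1$, since $(1+J)(1-\ell)\ge1$. Suppose it holds up to $t-1$. Using $1+J=\alpha/(\alpha-\ell)$, the sum over $k$ is at least
$$(\alpha-\ell)\sum_{k=1}^t(1-\alpha)^{k-1}(1-\ell)^{t-k}+(1-\alpha)^t=(1-\ell)^t.$$
The claim for $t$ now follows from (17). Since $\ell\le\bar\lambda$,
$$\mathbb E\|x^t-x^\star\|^2\ge\Big(1-\frac\ell\alpha\Big)(1-\bar\lambda)^t\,\|x^\star\|^2.\tag{18}$$

It remains to pass to finite dimension. Restrict the $f_i$ to the blocks of depth at most $D\ge t$. This subspace contains $U^t$ and all the $U_i^t$, so the inclusions of Section D.3 remain valid up to round $t$.

Let $x_D^\star$ be the solution of the restricted problem. Its objective value is at most that of the projection of $x^\star$. By strong convexity, $x_D^\star\to x^\star$ as $D\to\infty$. The quantity $R^2$ also converges, to a multiple of $\|x^\star\|^2$ with a factor depending only on $(n,s,\kappa)$.

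Thus, for $D$ large enough, the triangle inequality turns (18) into the claimed bound, with $C$ independent of $t$. Every sufficiently large $d$ provides enough indices $k\equiv1\pmod n$ to host this problem. ∎
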